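\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,mathtools,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ghat}[1]{\hat g_{#1}}
\newcommand{\tD}{\tilde\Delta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Variance-Optimal Control Variates from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained from black-box feedback must estimate its gradient from sampled losses, and control variates reduce the noise of that estimate. Zhao, Zhang and Wang recently expressed the variance of a corrected score-function estimator as a sum of squared errors, one per action, and so identified the optimal correction. Their proof uses a decomposition lemma and three inner-product computations. We prove the full theorem by telescoping the second moment of one sequence. The proof has no preliminary lemma and never compares two different actions. Apart from averaging, it uses only that a variance is a mean square minus a squared mean. The optimal correction for neural networks follows by completing a square. The telescoping device is classical; our contribution is the shorter derivation.
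\end{abstract}

\section{Introduction}
A predictor that learns from a solver, a tool or a human often sees a single number after choosing many actions. The score-function estimator \citep{williams1992} turns this number into an unbiased but noisy gradient. Subtracting the action-value function $Q$ helps, yet when the actions share parameters it can leave noise that a further correction would remove.

The main theorem of \citet[Theorem~4.4]{zhao2026} gives the exact variance after any such correction. Its proof treats the noise and the correction as two separate sums over actions. It shows that the noise terms are pairwise orthogonal, shows the same for the correction terms, computes the inner product of the two sums, and then recombines the three results.

We instead keep the noise and the correction in one quantity: the current forecast of the estimator, minus the corrections made so far. Each action raises the second moment of this quantity by exactly one summand of the theorem. Adding up the increases is the whole proof.

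Table~\ref{tab:comparison} compares this with the original proof and with the shortest other proof we know, which we call the \emph{direct martingale route}. That route writes the error of the corrected estimator as one sum of martingale differences, proves them pairwise orthogonal, and expands the square. Our proof removes most of the original argument. Its advantage over the direct route is small, and it does not improve on textbook proofs of the underlying martingale identity (Section~\ref{sec:discussion}).

\begin{table}[t]
\centering\small
\caption{Steps in three self-contained proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lccc}
\toprule
& \textbf{Zhao et al.} & \textbf{Direct martingale} & \textbf{This note}\\
\midrule
Check that each step has mean zero & yes & yes & yes\\
Decompose the error vector by actions & yes & yes & no\\
Inner-product identities across actions & 3 & 1 & 0\\
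Expand the square of a $d$-term sum & yes & yes & no\\
Telescope the one-variable formula (\ref{eq:var}) & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\paragraph{Control variates for gradient estimation.}
Both theorems below are due to \citet{zhao2026}. The closest earlier argument is that of \citet[Section~4.1]{cheng2019}, who split a variance by repeated use of the law of total variance and design control variates for the resulting terms. \citet[Section~5.2]{huang2020} compute the covariance of a doubly robust policy gradient and observe that it can vanish in deterministic environments. Their estimator has a free vector-valued input, and their formula contains the variance identity of Theorem~\ref{thm:main} after a change of variables (Remark~\ref{rem:dr}). \citet{zhong2021} study separate baselines for the coordinates or layers of a network.

\paragraph{Martingale control variates.}
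Subtracting a martingale from a simulation output is an established technique \citep{henderson2002}. For Markov chains, \citet{belomestny2022} obtain a sum-of-squared-errors formula by expanding in an orthonormal basis of the driving noise.

\paragraph{Second moments of martingales.}
The sequence we use is a Doob martingale. The fact that its second moment grows by the mean square of each increment is standard, as is summing that fact over time; see \citet[Chapter~12]{williams1991} and the conditional variance formula in \citet[Section~4.4]{durrett2019}. We take the idea from this theory, but our proofs invoke none of the cited results.

\section{Problem Statement}
\paragraph{Black-box learning setting.}
We use the notation of \citet{zhao2026}. Actions $b_1,\dots,b_d$ are drawn in order from a finite set. Given the prefix $z_j=b_{<j}$, action $j$ equals $v$ with probability $p_j(v)=p_\theta(b_j=v\mid z_j)$, which is differentiable in $\theta\in\R^n$. Independent actions are a special case. Throughout, prefixes and values range over those of positive probability. A deterministic oracle returns the loss $f(b)$, and the target is $g=\nabla_\theta\E[f(b)]$. With
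\[
s_j(v)\coloneqq\nabla_\theta\log p_j(v),\qquad Q(z_j,v)\coloneqq\E[f(b)\mid z_j,b_j=v],
\]
the action-value estimator is
\begin{equation}\label{eq:gQ}
\ghat{Q}\coloneqq\sum_{j=1}^d\Big[\big(f(b)-Q(z_j,b_j)\big)s_j(b_j)+\sum_v p_j(v)Q(z_j,v)s_j(v)\Big].
\end{equation}
Section~\ref{sec:method} uses only that $\ghat{Q}$ is a function of $b$.

\paragraph{Corrections.}
Given arbitrary functions $\Delta_j(z_j,v)\in\R^n$, define their centered versions and the corrected estimator by
\begin{equation}\label{eq:center}
\tD_j(z_j,v)\coloneqq\Delta_j(z_j,v)-\sum_w p_j(w)\Delta_j(z_j,w),\qquad
\ghat{\Delta}\coloneqq\ghat{Q}-\sum_{j=1}^d\tD_j(z_j,b_j).
\end{equation}
Every $\ghat{\Delta}$ has mean $g$ (Appendix~\ref{app:unbiased}), although the proofs below do not need this. The best correction is described by the \emph{residual increments}
\begin{equation}\label{eq:xi}
\xi_j(z_j,v)\coloneqq\E[\ghat{Q}\mid z_j,b_j=v]-\E[\ghat{Q}\mid z_j].
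\end{equation}
Omitted arguments are $(z_j,b_j)$. Each of $\tD_j$ and $\xi_j$ is a function of $(z_j,b_j)$ minus its own average over $b_j$, so each has mean zero given $z_j$.

\paragraph{Variance.}
For a random vector $Y$ with mean $m$, and the Euclidean norm,
\begin{equation}\label{eq:var}
\Var(Y)\coloneqq\E\|Y-m\|^2=\E\|Y\|^2-2m^\top\E[Y]+\|m\|^2=\E\|Y\|^2-\|m\|^2.
\end{equation}
The problem is to minimize $\Var(\ghat{\Delta})$ over $\Delta$.

\section{Variance-optimal Control Variate}\label{sec:method}
We first follow the second moment through a small example. We then do the same in general, and finally restrict the correction to the rows of a network.

\subsection{Why One Sum Is Enough}
\begin{example}
In Example~4.2 of \citet{zhao2026}, $b_1$ and $b_2$ are independent fair bits, $f=b_1b_2$ and $s_j(v)=v-\frac12$. Then (\ref{eq:gQ}) gives $\ghat{Q}=\frac18+\frac12b_1b_2$. Its conditional means after zero, one and two actions are
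\[
\tfrac14,\qquad \tfrac18+\tfrac14b_1,\qquad \tfrac18+\tfrac12b_1b_2,
\]
with second moments $\frac4{64}$, $\frac5{64}$ and $\frac7{64}$. The two increases are $\E[\xi_1^2]=\frac1{64}$ and $\E[\xi_2^2]=\frac2{64}$. The total increase is $\Var(\ghat{Q})=\frac3{64}$.
\end{example}

\subsection{The General Variance Identity}
\begin{theorem}[{\citealp[Theorem~4.4]{zhao2026}}]\label{thm:main}
For every $\Delta=(\Delta_1,\dots,\Delta_d)$,
\begin{equation}\label{eq:main}
\Var(\ghat{\Delta})
=\sum_{j=1}^d\E\|\xi_j-\tD_j\|^2
=\Var(\ghat{Q})+\sum_{j=1}^d\E\big[\|\tD_j\|^2-2\xi_j^\top\tD_j\big].
\end{equation}
The minimum over all $\Delta$ is zero, and it is attained exactly when $\tD_j=\xi_j$ for every $j$.
\end{theorem}

\begin{proof}
For $0\le j\le d$, let
\[
G_j\coloneqq\E[\ghat{Q}\mid b_{\le j}]-\sum_{i\le j}\tD_i .
\]
Then $G_0$ is constant, $G_d=\ghat{\Delta}$, and $G_j-G_{j-1}=\xi_j-\tD_j$. Given $z_j$, this step has mean zero and $G_{j-1}$ is fixed, so $G_j$ has conditional mean $G_{j-1}$. In particular $\E[G_d]=G_0$, and
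\[
\Var(\ghat{\Delta})
=\E\|G_d\|^2-\|G_0\|^2
=\sum_{j=1}^d\E\big[\|G_j\|^2-\|G_{j-1}\|^2\big]
=\sum_{j=1}^d\E\|\xi_j-\tD_j\|^2 .
\]
The first equality is (\ref{eq:var}) for $G_d$. The last is (\ref{eq:var}) for $G_j$ given $z_j$, averaged over $z_j$.

The case $\Delta=0$ reads $\Var(\ghat{Q})=\sum_j\E\|\xi_j\|^2$, and subtracting it gives the second form of (\ref{eq:main}). The sum of squares vanishes exactly when every $\tD_j=\xi_j$. The choice $\Delta_j=\xi_j$ achieves this, because $\xi_j$ is already centered.
\end{proof}

The variance formula in Lemma~4.3 of \citet{zhao2026}, which is an input to their proof, appears here as the case $\Delta=0$ of the conclusion.

\subsection{Corrections for Neural Network Gradients}
Split the parameter coordinates into disjoint rows $r$, and let a subscript $r$ select the part of a vector in that row. Let $h_{j,r}$ be the input to row $r$ at action $j$; it is determined by $z_j$. A correction is \emph{row-wise} if $\Delta_{j,r}(z_j,v)$ always lies in the span of $h_{j,r}$. The orthogonal projection onto this span is $\Pi_{j,r}=h_{j,r}h_{j,r}^\top/\|h_{j,r}\|^2$, or $0$ if $h_{j,r}=0$.

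\begin{theorem}[{\citealp[Theorem~4.5]{zhao2026}}, with the excess variance displayed]\label{thm:row}
Every row-wise correction satisfies
\begin{equation}\label{eq:row}
\Var(\ghat{\Delta})=\Var(\ghat{Q})-\sum_{j,r}\E\|\Pi_{j,r}\xi_{j,r}\|^2+\sum_{j,r}\E\|\tD_{j,r}-\Pi_{j,r}\xi_{j,r}\|^2 .
\end{equation}
Thus each pair $(j,r)$ can be optimized on its own. The correction $\Delta^*_{j,r}=\Pi_{j,r}\xi_{j,r}$ is row-wise, centered and optimal, and its variance is (\ref{eq:row}) without the last sum.
\end{theorem}

\begin{proof}
Since $h_{j,r}$ does not depend on $v$, the centered vector $\tD_{j,r}$ also lies in its span. Hence $\xi_{j,r}^\top\tD_{j,r}=(\Pi_{j,r}\xi_{j,r})^\top\tD_{j,r}$, and
\[
\|\tD_{j,r}\|^2-2\xi_{j,r}^\top\tD_{j,r}=\|\tD_{j,r}-\Pi_{j,r}\xi_{j,r}\|^2-\|\Pi_{j,r}\xi_{j,r}\|^2 .
\]
Summing over $r$ and substituting in (\ref{eq:main}) gives (\ref{eq:row}). The correction $\Delta^*$ is row-wise by construction, and $\E[\Delta^*_{j,r}\mid z_j]=\Pi_{j,r}\E[\xi_{j,r}\mid z_j]=0$. It therefore equals its centered version and makes the last sum in (\ref{eq:row}) vanish.
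\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{Where did the cross terms go?}
Once the prefix is fixed, everything contributed by the earlier actions and their corrections is the single constant $G_{j-1}$. This constant is the conditional mean of $G_j$. The only inner product left is therefore the one between a random vector and its own mean, which is evaluated in (\ref{eq:var}).

\paragraph{How much simpler can a proof be?}
Take $f=0$, so that $\ghat{Q}=0$ and every $\xi_j=0$. Let $M_0=0,M_1,\dots,M_d$ be any $\R^n$-valued martingale with respect to the prefixes, and set $\Delta_j=M_j-M_{j-1}$. Then $\tD_j=\Delta_j$ and $\ghat{\Delta}=-M_d$, so (\ref{eq:main}) becomes
\[
\E\|M_d\|^2=\sum_{j=1}^d\E\|M_j-M_{j-1}\|^2 .
\]
Every proof of Theorem~\ref{thm:main} thus proves the classical second-moment identity for martingales on a finite tree. We have not shortened the textbook proof of that identity. What we show is that the same few lines, run once on $G_j$, give the variance for every $f$ and $\Delta$, with no separate analysis of the uncorrected estimator.

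\section{Conclusion}
The variance of a corrected score-function estimator is the total growth of one second moment as the actions are revealed. This observation proves the main theorem of \citet{zhao2026} at full strength, and completing a square gives their row-wise optimum.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI system.

\subsection*{Reproducibility statement}
There are no experiments. Both theorems are proved in full in Section~\ref{sec:method} from (\ref{eq:center})--(\ref{eq:var}), and neither proof depends on the appendix.

\appendix
\section{Appendix}
\subsection{Unbiasedness}\label{app:unbiased}
Set $A_j(z_j,v)\coloneqq Q(z_j,v)s_j(v)+\Delta_j(z_j,v)$ and center it as in (\ref{eq:center}). Then
\begin{equation}\label{eq:sf}
\ghat{\Delta}=f(b)\sum_j s_j(b_j)-\sum_j\tilde A_j .
\end{equation}
Each $\tilde A_j$ has mean zero. Since $\sum_j s_j(b_j)=\nabla_\theta\log p_\theta(b)$, the first term has mean $\sum_b f(b)\nabla_\theta p_\theta(b)=g$.

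\subsection{Additional Remarks}
\begin{remark}[Fitted values and continuous actions]
The proofs in Section~\ref{sec:method} remain valid when $\ghat{Q}$ is replaced, in both (\ref{eq:center}) and (\ref{eq:xi}), by any function of $b$. This covers an estimator built from a model $\hat Q$ fitted before $b$ is drawn. They also remain valid for continuous actions if the estimator and the $\Delta_j$ are square-integrable. Sums over $v$ then become integrals, and equalities of random vectors hold almost surely.
\end{remark}

\begin{remark}[Relation to the doubly robust gradient]\label{rem:dr}
In the estimator of \citet{huang2020}, take the prefix as the state, $f$ as a terminal reward, and no discount. Set their approximate action value to $0$ and its gradient, which they allow to be chosen separately, to $A_j$. The result is (\ref{eq:sf}). Rewards and transitions are deterministic, so the trace of their covariance formula reduces to
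\[
\sum_j\E\big[\Var(B_j-\Delta_j\mid z_j)\big],\qquad B_j\coloneqq\nabla_\theta Q(z_j,b_j)+Q(z_j,b_j)\sum_{i<j}s_i(b_i).
\]
Now condition (\ref{eq:sf}), with $\Delta=0$, on $b_{\le j}$, and use $\E[f(b)\sum_{i>j}s_i(b_i)\mid b_{\le j}]=\nabla_\theta Q(z_j,b_j)$. This shows that $\E[\ghat{Q}\mid b_{\le j}]$ equals $B_j$ plus a function of $z_j$. Centering $B_j$ therefore gives $\xi_j$, and their formula agrees with the first identity in (\ref{eq:main}).
\end{remark}

\end{document}
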